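# p-median location interdiction on trees with unit costs: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $p$-median location interdiction, edges are deleted within a budget $B$ so that the best placement of $p$ facilities becomes as expensive as possible. Leiß, Heller, Schäfer, Streicher and Ruzika proved that the problem is weakly NP-hard on trees.

We show that for every fixed $r\ge2$, the case $p=B+r$ is NP-complete, and W[1]-hard with parameter $p$, on trees of maximum degree three in which all lengths and all interdiction costs equal one. Unless P = NP, neither the bound on $r$ nor the bound on the degree can be lowered: for unit costs and arbitrary lengths, we solve the problem in polynomial time on trees if $p=B+1$, and on paths for every $p$. For trees with arbitrary lengths and costs, we give a quasi-polynomial time approximation scheme.

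## 1 Introduction

Location planning asks where facilities should be built to serve a set of customers well. In the $p$-median problem on a network, $p$ vertices are chosen so that the total distance from all vertices to their nearest chosen vertex is minimal. The problem is NP-hard in general [13]. It is solvable in time $O(pn^2)$ on trees [19] and $O(pn)$ on paths [12], and a 1-median of a tree can be found in linear time [11].

Interdiction adds an opponent who damages the network before it is used, see the survey [18]. For the $p$-median problem with edge deletions in general graphs, Bazgan, Toubaline and Vanderpooten [4] proved hardness of approximation, and Fröhlich [9] proved $\Sigma_2^p$-completeness. Fröhlich and Ruzika [10] solved a related problem on trees, in which the facilities are fixed and the objective is reachability.

The work closest to ours is by Leiß, Heller, Schäfer, Streicher and Ruzika [17], see also the thesis [16]. Their main result [17, Theorem 3.2] is that $p$-median location interdiction is NP-complete on trees. The reduction starts from a knapsack problem. It uses lengths and costs encoded in binary, edges too expensive to delete, a vertex of unbounded degree, and one facility per knapsack item. For unit costs and $p=B+1$, they give polynomial algorithms for unit-length paths, for arbitrary paths with fixed $B$, and for unit-length trees with $B=1$. They name simpler trees, unit costs, unit lengths and restricted $p$ as cases for further study. They also ask about arbitrary lengths and several deletions on trees. To our knowledge, these questions have remained open.

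**Our contribution.** We classify the unit-cost problem by the maximum degree and by the difference $p-B$.

**Theorem 1.1.** *Fix integers $\Delta\ge2$ and $r\ge1$. Consider $p$-median location interdiction with unit interdiction costs and $p=B+r$ on trees of maximum degree at most $\Delta$.*

1. *If $\Delta\ge3$ and $r\ge2$, the problem is NP-complete and W[1]-hard with parameter $p$, even if all lengths are one.*
2. *If $\Delta=2$ or $r=1$, the problem is solvable in polynomial time for arbitrary lengths.*

Part 1 strengthens [17, Theorem 3.2]. Unless P = NP, it excludes pseudo-polynomial algorithms and fully polynomial approximation schemes. The algorithms behind part 2 cover all the special cases from [17] listed above. We also give a quasi-polynomial time approximation scheme for all instances on trees.

**Outline.** Section 2 fixes the notation. Section 3 proves part 1 of Theorem 1.1. Section 4 treats paths. Section 5 contains the algorithm for $p=B+1$ and the approximation scheme. Section 6 lists open questions.

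## 2 Preliminaries and problem formulation

Let $T=(V,E)$ be a tree on $n$ vertices with nonnegative integer lengths $\ell(e)$ and interdiction costs $b(e)$. For a graph $G$ and a vertex set $X$, let

$$f_G(X)=\sum_{v\in V(G)}d_G(v,X),\qquad \operatorname{OPT}(p,G)=\min_{|X|\le p}f_G(X).$$

Distances between different components are infinite. A *strategy* is a set $\gamma\subseteq E$ with $b(\gamma)\le B$. We write $T(\gamma)=(V,E\setminus\gamma)$ and $\operatorname{val}(\gamma)=\operatorname{OPT}(p,T(\gamma))$.

> **$p$-median location interdiction on trees**
>
> INSTANCE: A tree $T$, lengths $\ell$, costs $b$, and integers $B\ge 0$, $p\ge1$ and $K$.
>
> QUESTION: Is there a strategy $\gamma$ with $\operatorname{val}(\gamma)\ge K$?

The optimization version maximizes $\operatorname{val}(\gamma)$. Deleting more edges never lowers the value. For $b\equiv1$, we may therefore assume that $B\le n-1$ and $|\gamma|=B$. The value is then infinite if $p\le B$, so only $p\ge B+1$ is of interest.

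Tamir's algorithm [19] solves the $p$-median problem on a tree in time $O(pn^2)$. It also allows opening costs, and each vertex may pay its own nondecreasing function of the distance. Treating deleted edges as very long ones, it computes $\operatorname{val}(\gamma)$. Hence the problem is in NP, as noted in [17].

We write $t^+=\max\{t,0\}$.

## 3 Complexity results

We build a tree in which the interdictor can only afford to cut off certain leaves, and in which the locator has many nearly optimal placements. Each such placement imposes one linear inequality on the set of leaves that are cut off. We first show that inequalities of the available shape can encode a hard problem.

### 3.1 An auxiliary selection problem

Let $m\ge4$, and let $N>0$ be even. A *slot* is either a pair $(0,t)$ with $t\in\{0,2,\dots,N\}$, or a pair $(i,t)$ with $1\le i\le m$ and $t\in\{-1,1,\dots,N-1\}$. Its two entries are its *class* and its *position*. For $1\le i\le m$ and an integer $x$, define

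$$a_{i,x}(0,t)=2\min\{t,x\},\qquad a_{i,x}(i,t)=(x-t)^+,\qquad a_{i,x}(i',t)=0\quad(i'\notin\{0,i\}).$$

A *probe* is a pair $q=(i,x)$ with $1\le i\le m$ and $x\in\{0,2,\dots,N\}$.

> **Ramp selection**
>
> INSTANCE: Integers $m,N,B$, a set $J$ of slots called *items*, a set $Q$ of probes, and integers $R_q$ for $q\in Q$.
>
> QUESTION: Is there a set $S\subseteq J$ with $|S|=B$ and $\sum_{j\in S}a_q(j)=R_q$ for all $q\in Q$?

In the *multicolored clique problem*, the vertex set $\{1,\dots,\nu\}$ of a graph is partitioned into nonempty sets $V_1,\dots,V_k$ with $k\ge3$. One asks for pairwise adjacent vertices $u_\alpha\in V_\alpha$, $\alpha=1,\dots,k$. This problem is NP-complete and W[1]-hard with parameter $k$ [8].

**Lemma 3.1.** *A multicolored clique instance can be transformed in polynomial time into an equivalent ramp selection instance with $B=k^2+k$ and $(1,0)\in Q$. One can also compute integers $\pi(j)\ge0$ for $j\in J$ and $\pi^*$ such that a set $S$ of $B$ items is a solution if and only if*

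$$\sum_{j\in S}\bigl(\pi(j)-a_q(j)\bigr)\le\pi^*-R_q\qquad\text{for all }q\in Q.\tag{1}$$

*All numbers are bounded by a polynomial in $\nu$.*

*Proof.* We use the standard device of labeling the vertices by a Sidon set (cf. [7]). Let $\sigma(u)=2\nu u^2+u$. For $u\ne v$, the difference $\sigma(v)-\sigma(u)$ determines the pair $(u,v)$: its residue modulo $2\nu$ gives $v-u$, and then the difference itself gives $v+u$.

Put

$$W=\sigma(\nu)+1,\quad L=2B,\quad \xi_\alpha=4LW\alpha,\quad c_\alpha=\xi_\alpha-2LW,\quad N=\xi_k.$$

For an integer $\delta$ with $|\delta|<W$, the position $c_\alpha+2L\delta-1$ is odd and lies strictly between $\xi_{\alpha-1}$ and $\xi_\alpha$. We say that it has *color* $\alpha$ and *shift* $\delta$.

Let $m=k+\binom k2$, and identify the classes $1,\dots,m$ with the sets $I\subseteq\{1,\dots,k\}$ of size one or two. The items are as follows.

- Class $0$ has an item at every multiple of $L$ in $[0,N]$.
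- Class $\{\alpha\}$ has an item of color $\alpha$ and shift $\sigma(u)$ for each $u\in V_\alpha$.
- Class $\{\alpha,\beta\}$ with $\alpha<\beta$ has an item of color $\alpha$ and shift $\sigma(u)$ for each $u\in V_\alpha$. It also has an item of color $\beta$ and shift $\sigma(v)-\sigma(u)$ for each edge $uv$ with $u\in V_\alpha$ and $v\in V_\beta$.

Let $\bar A_\alpha=2\sum_{\beta=1}^k\min\{c_\beta,\xi_\alpha\}$. For each class $I\neq 0$ and each $\alpha\in I$, the set $Q$ contains the probe $(I,\xi_\alpha)$ with right-hand side

$$\bar A_\alpha+\sum_{\beta\in I,\ \beta\le\alpha}(\xi_\alpha-c_\beta+1).$$

We also include the probe $(1,0)$ with right-hand side $0$. Every item contributes $0$ to it.

Let $S$ be a set of $B$ items, and consider the equation of $(I,\xi_\alpha)$. The items of class $0$ contribute $A_\alpha(S)=2\sum_{(0,t)\in S}\min\{t,\xi_\alpha\}$, which is a multiple of $L$ and does not depend on $I$. An item of class $I$, color $\beta$ and shift $\delta$ contributes nothing if $\beta>\alpha$. Otherwise it contributes $\xi_\alpha-c_\beta+1-2L\delta\equiv1\pmod L$. Since $B<L$, the equations taken modulo $L$ force $S$ to contain exactly one item of class $I$ and color $\beta$ for every $\beta\in I$. If its shift is $\delta_{I,\beta}$, the equations become

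$$A_\alpha(S)-\bar A_\alpha=2L\sum_{\beta\in I,\ \beta\le\alpha}\delta_{I,\beta}\qquad(\alpha\in I).\tag{2}$$

Suppose that $S$ is a solution. Class $\{\alpha\}$ gives a vertex $u_\alpha\in V_\alpha$ with $A_\alpha(S)-\bar A_\alpha=2L\sigma(u_\alpha)$. Subtracting the two equations of class $\{\alpha,\beta\}$ gives $\sigma(u_\beta)-\sigma(u_\alpha)=\sigma(v)-\sigma(u)$ for an edge $uv$. Hence $(u_\alpha,u_\beta)=(u,v)$, and the vertices $u_\alpha$ form a clique.

Conversely, let $u_1,\dots,u_k$ be a clique. In the classes $I$, choose the $k^2$ items that belong to its vertices and edges. In class $0$, choose the $k$ positions $c_\alpha+L(\sigma(u_\alpha)-\sigma(u_{\alpha-1}))\in(\xi_{\alpha-1},\xi_\alpha)$, where $\sigma(u_0)=0$. The sum telescopes to $A_\alpha(S)-\bar A_\alpha=2L\sigma(u_\alpha)$, so (2) holds.

It remains to obtain (1). Multiply $N$, the positions of all items and probes, and all right-hand sides by the odd number $\Lambda=B+1\ge|Q|$. This preserves parities and solutions, and it makes

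$$\pi(j)=\frac1\Lambda\sum_{q\in Q}a_q(j),\qquad \pi^*=\frac1\Lambda\sum_{q\in Q}R_q$$

integral. Let $U_q=\sum_{j\in S}a_q(j)-R_q$ and $U=\sum_qU_q$. Then (1) says that $U_q\ge U/\Lambda$ for all $q$, which holds for every solution. Conversely, assume (1). Since $U_{(1,0)}=0$, we have $U\le0$. Summing over the other probes gives $U\ge(|Q|-1)U/\Lambda$, and hence $U\ge0$. So the $U_q$ are nonnegative with sum zero, and they all vanish. ∎

### 3.2 The core of the tree

Fix $r\ge2$ and an instance from Lemma 3.1. Let $\mu=m+r-2$ and $Y=2\mu(N+\mu)+1$. Then $Y$ is odd, and

$$Y>\mu(N+1+\mu)>N+1+3\mu.\tag{3}$$

All edges below have length one and cost one.

The *frame* consists of a *spine* $s_{-1},s_0,\dots,s_{N+1}=z$, a path $h_1,h_2,s_{-1},h_3,\dots,h_\mu$, and for each $i\le\mu$ a path from $h_i$ to a new vertex $y_i$, called *leg* $i$.

```
 y_1   y_2          y_3   ...   y_μ
  |     |            |           |
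 h_1 - h_2 - s_-1 - h_3 - ... - h_μ
              |
             s_0 - s_1 - ... - s_N - z
```
*Figure 1: The frame. The upper vertical lines are the legs.*

The *depth* of a vertex is $\operatorname{dep}(v)=d(v,s_0)$. Every $h_i$ has depth less than $\mu$. The legs are chosen so that $y_i$ has depth $Y$ for $i\le m$, and depth $4mY$ for $i>m$.

Each slot has a *port*. The port of $(0,t)$ is $s_t$. For $i\ge1$, the port of $(i,t)$ is the vertex of depth $(Y-t)/2$ on leg $i$. By (3), the ports are distinct frame vertices of degree two and of depth at most $Y-2$.

At every frame vertex of degree two, attach a path of length $Y+\max_j\pi(j)$, called its *stalk*. For every item $j$, attach an *item leaf* $v_j$ to an inner vertex of the stalk at the port of $j$, so that $\operatorname{dep}(v_j)=Y+\pi(j)$.

The resulting tree is the *core* $T_0$. It has maximum degree three, and its number $n_0$ of vertices is polynomial in $\nu$. Its leaves other than the item leaves are called *terminals*. The terminal of a slot is the end of the stalk at its port. *Branch* $i$ is the component that contains $y_i$ after $h_i$ is removed.

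For $1\le i\le m$ and $-1\le x\le N+1$, define the set of $r$ vertices

$$X(i,x)=\{s_x,\,y_i\}\cup\{y_{m+1},\dots,y_\mu\}.$$

**Lemma 3.2.** *We have $d(z,X(i,x))=N+1-x$. If $v$ is the terminal or the item leaf of a slot $j$, then*

$$d(v,X(i,x))=\operatorname{dep}(v)+x-a_{i,x}(j).$$

*Proof.* The first claim is clear. It suffices to prove the second for the port of $j$. By (3), a port is closer to $s_x$ than to the end of any leg on which it does not lie. The port of $(0,t)$ has distance $|t-x|=t+x-2\min\{t,x\}$ from $s_x$. A port $u$ on a leg has distance $\operatorname{dep}(u)+x$ from $s_x$. The port $u$ of $(i,t)$ also has distance $(Y+t)/2=\operatorname{dep}(u)+t$ from $y_i$, and $\min\{x,t\}=x-(x-t)^+$. ∎

For $q=(i,x)\in Q$, put $C(q)=B(Y+x)+\pi^*-R_q$. By Lemma 3.2, for a set $S$ of $B$ items, condition (1) is equivalent to

$$\sum_{j\in S}d(v_j,X(q))\le C(q)\qquad\text{for all }q\in Q.\tag{4}$$

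Let $H=1+\max\{Bn_0,\max_{q\in Q}|C(q)|\}$, and put $C(q)=H$ for the probes $q\notin Q$.

Next we assign three weight functions to the terminals. The first two confine the locator to the sets $X(q)$, and the third adjusts the cost of each $X(q)$ exactly. For weights $w_1,w_2,w_3$ and a nonempty set $X\subseteq V(T_0)$, write

$$f_0(X)=f_{T_0}(X)+2H\sum_{v\text{ terminal}}d(v,X),\qquad f_l(X)=\sum_{v\text{ terminal}}w_l(v)\,d(v,X)\quad(l=1,2,3).$$

**Lemma 3.3.** *In polynomial time, one can compute polynomially bounded integer weights $w_1,w_2,w_3$ and integers $K_1,K_2,K_3$ with the following properties.*

1. *We have $0\le w_1\le m-1$ and $w_1(y_i)=1$ for all $i$. Every $r$-element set $X\subseteq V(T_0)$ satisfies $f_1(X)\ge K_1$, with equality exactly for the sets $X(i,x)$.*
2. *We have $w_2\ge0$. The value $f_2(X(i,x))$ is $K_2$ for even $x$ and $K_2+1$ for odd $x$.*
3. *The weight $w_3$ vanishes wherever $w_2$ does. For every probe $q$, we have $f_0(X(q))+f_3(X(q))=K_3+C(q)$.*

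*Proof.* All weights that are not mentioned are zero.

**Part 1.** Let $w_1(z)=m-1$ and $w_1(y_i)=1$ for $i\le\mu$. Put $K_1=(m-1)(Y+N+1)$. Then $f_1(X(i,x))=(m-1)(N+1-x)+(m-1)(Y+x)=K_1$.

Now let $|X|=r$ and $f_1(X)\le K_1$. Each $y_i$ with $i>m$ has a facility within distance $K_1$. Since $d(h_i,y_i)>2K_1$, this facility lies in branch $i$, at distance more than $K_1$ from $h_i$. These $r-2$ facilities are distinct and serve none of $z,y_1,\dots,y_m$.

Call the other two facilities $u$ and $u'$, where $u$ serves $z$. Suppose that $u'$ serves $\kappa$ of the vertices $y_1,\dots,y_m$, and that $u$ serves the others. For $i\le m$ we have

$$d(z,u)+d(u,y_i)\ge Y+N+1.\tag{5}$$

If $\kappa=0$, we apply (5) to $m-1$ indices, omitting one with $y_i\ne u$. This gives $f_1(X)>K_1$. If $\kappa\ge2$, we use that the $y_i$ have pairwise distance at least $2(Y-\mu)$. Together with (5) and (3), this gives

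$$f_1(X)\ge(m-\kappa)(Y+N+1)+\kappa(Y-\mu)=K_1+Y-\kappa\mu-(\kappa-1)(N+1)>K_1.$$

So $\kappa=1$, say $u'$ serves $y_i$. By (5), the vertices served by $u$ already contribute at least $K_1$. Hence $u'=y_i$, the vertices $y_{m+1},\dots,y_\mu$ belong to $X$, and $u$ lies on the path from $z$ to $y_{i'}$ for every $i'\le m$ with $i'\ne i$. These indices include one of $1,2$ and one of $3,4$. Thus $u$ is on the spine, and $X=X(i,x)$ for some $x$.

**Part 2.** Each class has $\eta=N/2+1$ slots. Give weight $1$ to the terminal of each slot of class $0$, weight $2$ to the terminal of each other slot, and weight $(2m-1)\eta-1$ to $z$. By Lemma 3.2, up to an additive constant independent of $i$ and $x$, the value $f_2(X(i,x))$ is

$$(2\eta+1)x-2\sum_{t\in\{0,2,\dots,N\}}\bigl(\min\{t,x\}+(x-t+1)^+\bigr).$$

When $x$ is replaced by $x+1$, the summand for $t$ grows by $2$ if $t=x+1$, and by $1$ otherwise. For $-1\le x\le N$, the whole expression therefore changes by $+1$ if $x$ is even and by $-1$ if $x$ is odd.

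**Part 3.** For each $i\in\{1,\dots,m\}$, determine numbers $\omega(i,t)$ for $t=-1,1,\dots,N-1$ from the system

$$\sum_t\omega(i,t)\,(x-t)^+=f_0(X(i,x))-C(i,x)\qquad(x=0,2,\dots,N).$$

This system is triangular, and its left-hand side is the convolution of $\omega(i,\cdot)$ with the sequence $1,3,5,\dots$. That sequence has generating series $(1+\zeta)/(1-\zeta)^2$, whose inverse is $1-3\zeta+4\zeta^2-4\zeta^3+4\zeta^4-\cdots$. So the solution is integral, and its entries are at most $4\eta$ times the largest right-hand side in absolute value.

Give weight $\omega(i,t)$ to the terminal of $(i,t)$, and weight $\sum_{i,t}\omega(i,t)$ to $z$. The terms linear in $x$ from Lemma 3.2 cancel. Hence $f_3(X(i,x))=K_3-\sum_t\omega(i,t)(x-t)^+$ for a constant $K_3$, as required. ∎

### 3.3 Replacing the weights by vertices

Choose an integer $M>K_2$ such that, for all terminals $v$ and all nonempty $X\subseteq V(T_0)$,

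$$M\ge H+|f_0(X)+f_3(X)-K_3|,\qquad M\ge|w_3(v)|,$$
$$M^2\ge Mw_2(v)+w_3(v)+2H^2+2H+1.$$

Bounding every distance by $n_0$ gives such an $M$ of polynomial size. Let

$$w(v)=2H+M^2w_1(v)+Mw_2(v)+w_3(v).$$

Then $w(v)\ge2H$ and $w(v)+1+2H^2\le mM^2$ for all terminals $v$, and $w(y_i)\ge M^2$ for all $i$.

A *bush* of size $s\ge H$ is a rooted tree on $s$ vertices, defined recursively. For $s\le2H$, it is a path rooted at one end. For $s>2H$, its root has two children, which are the roots of bushes of sizes $\lfloor(s-1)/2\rfloor$ and $\lceil(s-1)/2\rceil$. A bush of size $s>2H$ has three properties.

- **(B1)** Every leaf has distance at least $H$ from the root.
- **(B2)** The root is a 1-median, since each of its two subtrees has at most $s/2$ vertices.
- **(B3)** Along any path down from the root, the numbers of vertices below the edges of the path sum to at most $s+2H^2$. Indeed, these numbers at least halve until a path bush is reached, and the edges of that path contribute at most $1+\dots+(2H-1)$.

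The tree $T$ is obtained from $T_0$ by making each terminal $v$ the root of a bush of size $w(v)+1$. It has maximum degree three and polynomial size. Let $K_0$ be the total distance of all bush vertices to their roots, and put

$$K=K_0+M^2K_1+MK_2+K_3.$$

**Lemma 3.4.** *For every probe $q$, we have $f_T(X(q))=K+C(q)$. Every other $r$-element set $X\subseteq V(T_0)$ satisfies $f_T(X)\ge K+H$.*

*Proof.* For $X\subseteq V(T_0)$, we have

$$f_T(X)-K=M^2\bigl(f_1(X)-K_1\bigr)+M\bigl(f_2(X)-K_2\bigr)+\bigl(f_0(X)+f_3(X)-K_3\bigr).$$

For $X=X(q)$, this equals $C(q)$ by Lemma 3.3. For $X=X(i,x)$ with odd $x$, the first two terms sum to $M$. For all remaining sets, they sum to at least $M^2-MK_2\ge M$. The last term is always at least $H-M$. ∎

**Lemma 3.5.** *Let $T'$ arise from $T$ by removing some item leaves. Then $T'$ has an optimal $r$-median that is contained in $V(T_0)$.*

*Proof.* Let $X$ be optimal with $|X|=r$. Suppose that $y\in X$ lies in the bush with root $v$, and that $y\ne v$.

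Assume first that another facility $y'\in X$ satisfies $d(y',v)\le d(y,v)$. Closing $y$ then harms no vertex outside the bush. A vertex $u$ of the bush loses at most $d(u,v)+d(v,y)-d(u,y)$, which is twice the number of edges shared by the paths from $v$ to $u$ and from $v$ to $y$. By (B3), the total loss is at most $2mM^2$. As $r-1<\mu$, some branch $i$, including its bushes, contains none of the remaining facilities. Opening $y_i$ saves at least $Y-\mu>2m$ for each of the more than $M^2$ vertices in its bush. This contradicts optimality.

So every facility outside $T_0$ is strictly closer to the root of its bush than all other facilities are. In particular, $y$ is the only facility in its bush, and it serves the whole bush. Moving it to $v$ does not increase the cost of the bush by (B2), and it harms no other vertex. Repeating this step proves the lemma. ∎

**Theorem 3.6.** *For every fixed $r\ge2$, $p$-median location interdiction with $\ell\equiv1$, $b\equiv1$ and $p=B+r$ on trees of maximum degree three is NP-complete and W[1]-hard with parameter $p$.*

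*Proof.* The construction takes polynomial time, and $p=k^2+k+r$. By Lemma 3.1, it suffices to show that a strategy of value at least $K$ exists if and only if some set $S$ of $B$ items satisfies (4).

Suppose that $S$ satisfies (4), and cut off the leaves $v_j$ with $j\in S$. Each of them needs its own facility, so $r$ facilities remain for the rest of the tree. By Lemma 3.5, the value of this strategy is

$$f_T(X)-\sum_{j\in S}d(v_j,X)$$

for some $r$-element set $X\subseteq V(T_0)$. If $X=X(q)$ with $q\in Q$, this is at least $K$ by Lemma 3.4 and (4). Otherwise it is at least $K+H-Bn_0>K$.

Conversely, let $|\gamma|=B$ and $\operatorname{val}(\gamma)\ge K$. We first show that $\gamma$ only cuts off item leaves. Unmarked distances refer to $T$. Let $X=X(1,0)$. For each $e\in\gamma$, let $u_e$ be an endpoint of $e$ with the largest distance from $X$. No two vertices of $X$ are adjacent, so $u_e\notin X$.

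The set $X'=X\cup\{u_e:e\in\gamma\}$ has at most $p$ elements. If $v\in X'$ lies on a shortest path from a vertex $u$ to $X$, then

$$d_{T(\gamma)}(u,X')\le d(u,v)=d(u,X)-d(v,X).\tag{6}$$

Indeed, on the way from $u$ to $v$, the first deleted edge $e$, if there is one, is reached at $u_e$. Taking $v\in X$ shows that no vertex pays more than $d(u,X)$.

Every vertex $v$ other than an item leaf lies on a shortest path from some bush leaf to $X$. If $v$ is in a bush or a stalk, or has degree at most two in the frame, we take a bush leaf that reaches the frame through $v$. The remaining vertices lie between $s_0$ and one of $h_1,h_\mu$. These two vertices carry stalks, and their nearest vertex in $X$ is $s_0$.

Suppose that some $v=u_e$ is not an item leaf, and let $u$ be such a bush leaf for $v$. By (6), each of the $d(u,v)+1$ vertices on the path from $u$ to $v$ saves at least $d(v,X)\ge1$. The total saving is at least $d(u,v)+d(v,X)=d(u,X)$, which is at least $H$ by (B1). Since $(1,0)\in Q$, we obtain

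$$\operatorname{val}(\gamma)\le f_T(X)-H=K+C(1,0)-H<K,$$

a contradiction.

Thus $\gamma$ cuts off the leaves of a set $S$ of $B$ items. For each $q\in Q$, the locator can open these leaves together with $X(q)$. Hence $K\le K+C(q)-\sum_{j\in S}d(v_j,X(q))$, which is (4). ∎

**Observation 3.7.** *In the instances of Theorem 3.6, all values are integers below $n^2$. A solution within a factor $1-n^{-2}$ of the optimum is therefore optimal. Hence these instances admit no fully polynomial time approximation scheme unless P = NP.*

## 4 Interdicting a path

On a path, the optimal cost is convex in the number of facilities. This is a known consequence of the Monge structure of the problem (cf. [1, 12]), and we include a short proof.

**Lemma 4.1.** *Let $G$ arise from a path by deleting edges, and let $\varphi(k)=\operatorname{OPT}(k,G)$. Then $2\varphi(k)\le\varphi(k-1)+\varphi(k+1)$ for all $k\ge2$.*

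*Proof.* Take optimal lists of $k-1$ and of $k+1$ facilities, allowing repetitions. Merge them into $x_1,\dots,x_{2k}$ in the order of the path. For each vertex $v$, the sequence $d_G(v,x_i)$ is first nonincreasing and then nondecreasing, so its two smallest terms can be taken at consecutive indices. Therefore the odd-indexed and the even-indexed facilities form two solutions whose total cost for $v$ is at most that of the two original lists. ∎

Convexity lets us replace the bound $p$ by a price per facility. Such Lagrangian arguments are common in interdiction, see for example [6].

**Theorem 4.2.** *On paths with $b\equiv1$ and arbitrary $\ell$, $B$ and $p$, an optimal strategy can be found with $O(n^6)$ arithmetic operations.*

*Proof.* We may assume that $p\ge B+1$. For a subpath $I$ and $\lambda\ge0$, let $\psi_I(\lambda)=\min_{k\ge1}(\operatorname{OPT}(k,I)+\lambda k)$. For a strategy $\gamma$, let $\varphi(k)=\operatorname{OPT}(k,T(\gamma))$ and

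$$\Phi_\gamma(\lambda)=\sum_{I\text{ component of }T(\gamma)}\psi_I(\lambda)-\lambda p=\min_k\bigl(\varphi(k)+\lambda(k-p)\bigr).$$

Then $\Phi_\gamma(\lambda)\le\operatorname{val}(\gamma)$. By Lemma 4.1, equality holds for $\lambda=\varphi(p)-\varphi(p+1)$.

The function $\Phi_\gamma$ is concave and piecewise linear, so it attains its maximum at $0$ or at a breakpoint of some $\psi_I$. By Lemma 4.1 again, all these points lie in the set

$$\mathcal L=\{\operatorname{OPT}(k,I)-\operatorname{OPT}(k+1,I): I\text{ a subpath},\ 1\le k\le|I|\},$$

which has size $O(n^3)$ and does not depend on $\gamma$. Thus

$$\max_\gamma\operatorname{val}(\gamma)=\max_{\lambda\in\mathcal L}\ \max_\gamma\Phi_\gamma(\lambda),$$

and a maximizing strategy on the right is optimal.

All values $\operatorname{OPT}(k,I)$ can be computed in time $O(n^6)$ by [19]. For fixed $\lambda$, the inner problem asks for a partition of the path into $B+1$ subpaths with maximum total $\psi_I(\lambda)$. Computing these numbers and running a dynamic program over prefixes and numbers of parts takes time $O(n^3)$. ∎

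## 5 Interdicting a tree

### 5.1 One facility per component

The next theorem completes the proof of Theorem 1.1. Its special case with $\ell\equiv1$ and $B=1$ is solved in [17, Theorem 5.1]. We count the objective edge by edge, as is done for cut problems in tree metrics in [14].

**Theorem 5.1.** *On trees with $b\equiv1$, $p=B+1$ and arbitrary $\ell$ and $B$, an optimal strategy can be found with $O(n^3p^2)$ arithmetic operations.*

*Proof.* After $B$ deletions, each component receives exactly one facility. Root $T$. Consider a component with $s$ vertices, of which $a_e$ lie below its edge $e$. For any facility, $e$ is used by the vertices on the opposite side, and a centroid makes this the smaller side for all edges at once (cf. [11]). So the component costs

$$\sum_e\ell(e)\min\{a_e,s-a_e\}.\tag{7}$$

We process the vertices from the leaves upward and add the children of a vertex $v$ one at a time. Let $T'$ consist of $v$ and the subtrees added so far. For $1\le a\le s\le n$ and $0\le k\le B$, consider all ways to delete $k$ edges of $T'$ so that the component of $v$ has $a$ vertices. Charge this component according to (7) with the anticipated final size $s$, and charge every other component its true cost. Let $D(s,a,k)$ be the largest total charge, or $-\infty$ if there is no such deletion.

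Initially, the only finite entries are $D(s,1,0)=0$. Let $D_u$ be the finished table of a vertex $u$. Then $Z_u(k)=\max_sD_u(s,s,k)$ is the best value for the subtree of $u$ on its own. When a child $u$ is added to $v$, the edge $uv$ is either deleted or kept. Accordingly, the new entry for $(s,a,k)$ is the larger of

$$\max_{k_1+k_2=k-1}\bigl(D(s,a,k_1)+Z_u(k_2)\bigr)$$

and

$$\max_{\substack{k_1+k_2=k\\ a_1+a_2=a}}\bigl(D(s,a_1,k_1)+D_u(s,a_2,k_2)+\ell(uv)\min\{a_2,s-a_2\}\bigr).$$

The optimum is $Z_v(B)$ for the root $v$, and backtracking gives a strategy. Merging trees with $n_1$ and $n_2$ vertices takes $O(np^2n_1n_2)$ operations. The products $n_1n_2$ sum to $\binom n2$ over all merges. ∎

### 5.2 Approximation for arbitrary costs

We now drop all restrictions on $\ell$, $b$ and $p$. Following the treatment of the $p$-median problem in [3], we describe a piece of the tree by rounded distances from its boundary to inner and outer facilities. As in [15], a decomposition of logarithmic depth keeps the rounding error small.

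**Theorem 5.2.** *On trees with arbitrary $\ell$, $b$, $B$ and $p$, and for $0<\varepsilon<1$, a strategy of value at least $1-\varepsilon$ times the optimum can be found in time $2^{(\varepsilon^{-1}\log n)^{O(1)}}$ times a polynomial in the input size.*

*Proof.* If $p$ edges can be deleted within the budget, the optimum is infinite. So assume that all strategies have finite value, that the optimum $K^*$ is positive, and that $n\ge3$.

*Scaling.* By trying powers of two, we may assume that a number $K$ with $K\le K^*<2K$ is known. Cap all lengths at $2K$ and round them down to multiples of $\varepsilon K/n^2$. No value increases. Capping preserves the optimum, and rounding lowers it by at most $\varepsilon K$. After rescaling, all finite distances and objective values are integers of size at most $U=2n^4/\varepsilon$.

*Decomposition.* For an edge set $A$, let $\partial A$ be the set of vertices incident to both $A$ and $E\setminus A$. A top tree of logarithmic height [2] gives, in polynomial time, partitions $\mathcal P_0,\dots,\mathcal P_h$ of $E$ with $h=O(\log n)$ and the following properties:

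- $\mathcal P_0$ consists of the single edges, and $\mathcal P_h=\{E\}$.
- Every part $A$ forms a subtree with $|\partial A|\le2$.
- Every part of $\mathcal P_i$ with $i\ge1$ is the union of at most two parts of $\mathcal P_{i-1}$.

Assign each vertex to one incident edge, and let $V_A$ be the set of vertices assigned to edges of $A$. Put $\rho=1+\varepsilon/(3h)$. Let $\mathcal R$ consist of $0$, $\infty$ and the powers $1,\rho,\rho^2,\dots$ up to $\rho^2U$.

*Signatures.* For $\gamma\subseteq A$, let $d_A$ be the distance using only edges of $A\setminus\gamma$. The *signature* of $\gamma$ records whether the vertices of $\partial A$ remain connected. For all $\alpha,\beta\colon\partial A\to\mathcal R$ and $c\in\mathcal R$, it also records the least size of a set $Z\subseteq V_A$ such that $d_A(s,Z)\le\beta(s)$ for all $s\in\partial A$ and

$$\sum_{v\in V_A}\min\Bigl\{d_A(v,Z),\ \min_{s\in\partial A}\bigl(d_A(v,s)+\alpha(s)\bigr)\Bigr\}\le c.\tag{8}$$

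The entry is $\infty$ if no such set exists. There are at most $2(n+2)^{|\mathcal R|^5}$ signatures. Each entry can be computed in polynomial time: enumerate the at most two facilities that witness the bounds $\beta$, and apply [19] with truncated distances and with prohibitive opening costs outside $V_A$.

We claim that if two strategies $\gamma,\gamma'$ have equal signatures on all parts of one partition $\mathcal P_i$, then

$$\operatorname{val}(\gamma)\le\rho^3\operatorname{val}(\gamma').\tag{9}$$

Let $X'$ be an optimal answer to $\gamma'$, and let $c_A$ be the cost that it causes on $V_A$. For $s\in\partial A$, let $\alpha(s)$ be $d_{T(\gamma')}(s,X')$, and let $\beta(s)$ be the distance from $s$ to $X'\cap V_A$ in $A\setminus\gamma'$, both rounded up to $\mathcal R$. Before rounding, the sum in (8) for $\gamma'$ and $X'\cap V_A$ equals $c_A$. So (8) holds with some $c\in\mathcal R$, $c\le\rho^2c_A$. Since the signatures agree, there is a set $Z_A$ with $|Z_A|\le|X'\cap V_A|$ that satisfies the same conditions under $\gamma$. The union $X$ of these sets has at most $p$ elements.

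Let $s$ be a boundary vertex of any part, and follow the path from $s$ to its nearest facility $x\in X'$ in $T(\gamma')$. Say that $x\in V_A$. The path first meets $A$ at some $s'\in\partial A$. Up to $s'$, it consists of segments that join the two boundary vertices of a part, so it is also intact under $\gamma$. From $s'$, the set $Z_A$ is within distance $\beta(s')\le\rho\,d(s',x)$. Hence $d_{T(\gamma)}(s,X)\le\rho\,\alpha(s)$. By (8), under $\gamma$ and $X$ each set $V_A$ costs at most $\rho^3c_A$. This proves (9).

*Algorithm.* For a single edge, store both of its subsets. For a part of $\mathcal P_i$ with $i\ge1$, form all unions of one stored set from each of its subparts. For each signature that occurs, store one union of least interdiction cost. Finally, return the best set stored for $E$ whose cost is at most $B$.

To analyze this, start from an optimal strategy. For $i=1,\dots,h$, replace its restrictions to all parts of $\mathcal P_i$ simultaneously by the stored sets with the same signatures. By induction, each restriction is one of the unions that were formed, so the interdiction cost does not increase. By (9), each round loses a factor of at most $\rho^3$, and $\rho^{-3h}\ge1-\varepsilon$. Together with the scaling, this gives the factor $(1-\varepsilon)^2$, and it remains to halve $\varepsilon$. The running time follows from $|\mathcal R|=O(\varepsilon^{-1}\log n\,\log(n/\varepsilon))$. ∎

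**Remark 5.3.** By Theorem 5.2, the problem on trees is not APX-hard (cf. [5]) unless every problem in NP can be solved in quasi-polynomial time.

## 6 Conclusion

The hardness of $p$-median location interdiction on trees does not depend on large numbers. With unit lengths and unit costs, it already appears at maximum degree three, as soon as the locator has one more facility than there are components. With unit costs, the problem is polynomial for arbitrary lengths if that spare facility is absent or if the tree is a path.

Two questions remain. The first is whether Theorem 5.2 can be improved to a polynomial time approximation scheme. The second is whether the unit-cost problem is hard on narrower classes of trees, such as caterpillars or subdivided stars.

## References

[1] A. Aggarwal, B. Schieber, T. Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. *Discrete Comput. Geom.* 12, 1994.

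[2] S. Alstrup, J. Holm, K. de Lichtenberg, M. Thorup. Maintaining information in fully dynamic trees with top trees. *ACM Trans. Algorithms* 1, 2005.

[3] S. Arora, P. Raghavan, S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. *STOC*, 1998.

[4] C. Bazgan, S. Toubaline, D. Vanderpooten. Complexity of determining the most vital elements for the $p$-median and $p$-center location problems. *J. Comb. Optim.* 25, 2013.

[5] G. Ausiello et al. *Complexity and Approximation.* Springer, 1999.

[6] S. R. Chestnut, R. Zenklusen. Interdicting structured combinatorial optimization problems with $\{0,1\}$-objectives. *Math. Oper. Res.* 42, 2017.

[7] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16, 1941.

[8] M. R. Fellows, D. Hermelin, F. Rosamond, S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.* 410, 2009.

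[9] N. Fröhlich. *Facility Location Planning and Network Interdiction.* Dissertation, TU Kaiserslautern, 2021.

[10] N. Fröhlich, S. Ruzika. Interdicting facilities in tree networks. *TOP* 30, 2022.

[11] A. J. Goldman. Optimal center location in simple networks. *Transportation Sci.* 5, 1971.

[12] R. Hassin, A. Tamir. Improved complexity bounds for location problems on the real line. *Oper. Res. Lett.* 10, 1991.

[13] O. Kariv, S. L. Hakimi. An algorithmic approach to network location problems. II: The $p$-medians. *SIAM J. Appl. Math.* 37, 1979.

[14] M. Karpinski, A. Lingas, D. Sledneu. Optimal cuts and partitions in tree metrics in polynomial time. arXiv:1212.3471, 2012.

[15] M. Lampis. Parameterized approximation schemes using graph widths. *ICALP*, 2014.

[16] L. Leiß. *Parametric and Interdiction Variants of Center and Median Problems on Networks.* Dissertation, RPTU Kaiserslautern-Landau, 2025.

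[17] L. Leiß, T. Heller, L. Schäfer, M. Streicher, S. Ruzika. $p$-median location interdiction on trees. arXiv:2301.13723, 2023.

[18] J. C. Smith, Y. Song. A survey of network interdiction models and algorithms. *European J. Oper. Res.* 283, 2020.

[19] A. Tamir. An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs. *Oper. Res. Lett.* 19, 1996.
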